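# A Short Proof of the Dembo–Sahi Global Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dembo and Sahi showed that the limit points of the major iterates in their framework for constrained optimization are first-order optimal, provided that steps are gradient-related, a manifold minimization principle holds, and relaxing steps are sufficiently long. With gradient-relatedness as they define it, we deduce the theorem from a single inequality, using neither of the other two conditions. Their proof also invokes a normalized form of gradient-relatedness. For that form the same inequality and three further sentences suffice, and examples show that none of the three conditions can be omitted in general. The long-step condition can still be omitted if restricted steps are also gradient-related in the normalized sense and the constraints are affine or have independent active gradients.

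## 1. Introduction

This note concerns feasible descent methods for the problem

$$\textbf{CNLP}\qquad \text{Minimize } f(x) \tag{1}$$

$$\text{subject to } c(x)=0, \tag{2}$$

$$l\le x\le u, \tag{3}$$

where $c:R^n\to R^m$, and $f:R^n\to R$ is differentiable with gradient $g$.

Dembo and Sahi [4] describe such methods as an alternation of steps that may release constraints and steps that may not. Their main result, Theorem 3.1 of [4], assumes that $f$ is continuously differentiable and bounded below, with $g$ Lipschitz on the feasible set. It concludes that limit points are optimal under three conditions: gradient-related steps, manifold minimization, and sufficiently-long relaxing steps.

Their proof bounds the slope and the length of a relaxing step separately, and then multiplies the bounds. Our observation is that their definition of gradient-relatedness already bounds the product. The theorem therefore follows at once from the classical sufficient-decrease inequality, and two of its three conditions play no part.

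A reader may feel that the definition was meant for directions of unit length, since that is how the proof in [4] applies it. We prove the theorem under that reading too. Both proofs are in Section 3 and rely on no outside result. Section 4, which they do not use, examines which hypotheses are needed. Section 5 credits earlier work.

## 2. Background and Notation

The terminology is that of [4].

**Definition 2.1 (Active set and restricted problem)**

*For feasible $x$, the set $\mathcal A(x)$ consists of the equations (2) and the bounds (3) that are tight at $x$. The problem $R(\mathcal A)$ is to minimize $f$ with the constraints in $\mathcal A$ imposed as equations and all others deleted.*

**Definition 2.2 (Critical and optimal points)**

*A point is **critical** for $R(\mathcal A)$ if it is feasible for that problem and satisfies its first-order conditions. It is **optimal** if the same is true for CNLP.*

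**Definition 2.3 (Acceptable steps)**

*Fix $0<\gamma<\beta<1$. A **descent step** is a nonzero displacement $p$ from a feasible point $x$ to a feasible point $x+p$, possibly reached along an arc, with $f(x+p)\le f(x)$. It is **acceptable** if*

$$f(x+p)\le f(x)+\gamma\, g(x)^\top p, \tag{GA1}$$

*and it either ends where a new constraint first becomes active or satisfies*

$$g(x+p)^\top p\ge\beta\, g(x)^\top p. \tag{GA2}$$

A **restricted** step keeps all active constraints active. A **relaxing** step is allowed to release them. The letter $K$ always denotes an infinite set of indices.

## 3. The Framework and Its Global Convergence

**Algorithmic Framework (Framework #1 of [4])**

Given a feasible $x_0$, repeat the following for $k=0,1,\dots$

1. **Stop** if $x_k$ is optimal.
2. Take an acceptable **relaxing** step $p_k$ from $x_k$.
3. Take acceptable **restricted** steps, possibly none, until a relaxation test is passed. Call the point reached $x_{k+1}$.

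We call the $x_k$ **major iterates**, and the points from which restricted steps are taken **minor iterates**. As in the proof in [4], the theorem concerns an infinite sequence of major iterates (see Remark 3.2).

**Definition 3.1 (Gradient-related relaxing steps)**

**(G)** *Whenever $x_k\to\bar x$ along $K$ and $\bar x$ is not optimal,*
$$\limsup_{k\in K}\ g(x_k)^\top p_k<0 .$$

**(G°)** *The same holds with $p_k/\|p_k\|$ in place of $p_k$.*

Condition (G) is the relaxing half of Definition 3.1 of [4], except that we do not ask the limit to exist. Condition (G°) is the form used in item 4 of the proof of Theorem 3.1 of [4].

**Definition 3.2 (Manifold minimization)**

**(M)** *Whenever $x_k\to\bar x$ along $K$ and $\mathcal A(x_k)=\mathcal A$ for all $k\in K$, the point $\bar x$ is critical for $R(\mathcal A)$.*

By Definitions 3.3 and 3.4 of [4], this is what it means for the relaxation test to be acceptable.

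**Definition 3.3 (Sufficiently-long relaxing steps)**

**(L)** *Whenever $x_k\to\bar x$ along $K$, and $\bar x$ is critical for some restricted problem but not optimal, $\|p_k\|$ does not tend to $0$ along $K$.*

This is Definition 3.6 of [4].

**Theorem 3.1 (Global convergence)**

*Let $f$ be differentiable and bounded below on the feasible set. Suppose that the framework generates infinitely many major iterates, and that either*

*(a) (G) holds, or*

*(b) (G°), (M) and (L) hold.*

*Then every limit point of $\{x_k\}$ is optimal.*

**Proof:**

The values $f(x_k)$ are nonincreasing and bounded below, so they converge. By GA1, and since restricted steps do not increase $f$,

$$\gamma\, g(x_k)^\top p_k\ \ge\ f(x_{k+1})-f(x_k)\ \longrightarrow\ 0. \tag{4}$$

Suppose that $x_k\to\bar x$ along $K$, with $\bar x$ not optimal.

(a) Then (G) contradicts (4).

(b) There are finitely many active sets, so we may thin $K$ until $\mathcal A(x_k)$ is a constant $\mathcal A$. By (M), $\bar x$ is critical for $R(\mathcal A)$. By (4) and (G°), $\|p_k\|\to0$ along $K$, which contradicts (L).

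**Q.E.D.**

**Remark 3.1**

On either reading of gradient-relatedness, our hypotheses are a subset of those in [4]. We have not used continuity of $g$, a constraint qualification, or GA2, so any linesearch enforcing GA1 is covered. Of the restricted steps we used only that they do not increase $f$. That Lipschitz continuity is dispensable was already noted in Remark 3.4 of [4].

**Remark 3.2**

The statement in [4] speaks of limit points of the algorithm. These must be understood as limit points of major iterates: Example 4.1 satisfies every hypothesis of [4], yet its minor iterates converge to a nonoptimal point.

Item 2 of the proof in [4] asserts that the relaxation test forces a relaxing step near a nonoptimal limit point. Suppose this is adopted as an additional hypothesis on all iterates. Then any nonoptimal limit point of the iterates is a limit point of major iterates, so Theorem 3.1 excludes it as well.

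## 4. Conditions That Can and Cannot Be Omitted

Part (a) needs only (G). We now ask whether part (b) could also do with less. In this section, the first-order conditions are the usual Lagrange and Karush–Kuhn–Tucker conditions. We also need the normalized form of the other half of Definition 3.1 of [4].

**Definition 4.1 (Gradient-related restricted steps)**

**(R°)** *Whenever a subsequence $y_j$ of minor iterates with a common active set $\mathcal A$ converges to a point that is not critical for $R(\mathcal A)$, the steps $q_j$ taken from them satisfy $\limsup g(y_j)^\top q_j/\|q_j\|<0$.*

The following examples show that none of (G°), (M), (L) can be deleted from part (b), even if (R°) is assumed. Each has polynomial data and a compact feasible set. We take $\gamma=1/8$ and $\beta=3/4$.

**Example 4.1 (Minor iterates, and the need for (G°))**

Minimize $r^2+st$ over $(r,s,t)\in[-2,2]\times[-2,1]\times[0,1]$, with iterates
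$$z_j=(2^{-j},(-1)^j,0).$$
With $r=2^{-j}$ and $p=z_{j+1}-z_j$,
$$g(z_j)^\top p=-r^2,\qquad f(z_{j+1})-f(z_j)=-\tfrac34r^2,\qquad g(z_{j+1})^\top p=-\tfrac12r^2 .$$
Thus GA1 and GA2 hold. The even iterates tend to $(0,1,0)$, where $g=(0,0,1)$. The odd iterates tend to $(0,-1,0)$, where $g=(0,0,-1)$. Each limit is critical for the active set of the iterates approaching it, but only the first is optimal.

Let the even iterates be major and the odd ones minor. Then (M) holds. Condition (L) and all forms of gradient-relatedness hold vacuously. This is the example promised in Remark 3.2.

Alternatively, let every iterate be major. Then (M), (L) and (R°) hold, but the conclusion of Theorem 3.1 fails.

**Example 4.2 (The need for (M))**

This is a zigzag in the manner of Wolfe [8]. Minimize $r+s-t$ over $[0,2]^3$ with no restricted steps. Take $x_k=(2^{-k},0,1)$ for even $k$ and $x_k=(0,2^{-k},1)$ for odd $k$.

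Each step satisfies GA1, ends on a new bound, and has $g^\top p_k/\|p_k\|=-1/\sqrt5$. So the steps are acceptable and (G°) holds. At the limit $(0,0,1)$ the variable $t$ is free and $\partial f/\partial t=-1$. The limit is therefore neither optimal nor critical for any restricted problem, and (L) holds vacuously.

**Example 4.3 (The need for (L))**

For $(a_1,a_2,b_1,b_2,r)\in[0,1]^4\times[-1,1]$, let
$$f=a_1-a_2+r^2,\qquad c=a_1-a_2-b_1+b_2-r^3 .$$
Put $r_k=-\frac14(-\frac12)^k$ and $e_k=|r_k|^3$. The run visits the feasible points $x_0,y_0,x_1,y_1,\dots$ given below.

| $k$ | major iterate $x_k$ | minor iterate $y_k$ |
|---|---|---|
| even | $(0,0,2e_k,e_k,r_k)$ | $(e_k,2e_k,0,0,r_k)$ |
| odd | $(2e_k,e_k,0,0,r_k)$ | $(0,0,e_k,2e_k,r_k)$ |

The relaxing step from $x_k$ to $y_k$ is straight, has length $\sqrt{10}\,e_k$, and ends on new bounds. It changes $f$ by $g(x_k)^\top p_k=-e_k$. Hence it is acceptable and (G°) holds.

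For the restricted step $q$ from $y_k$ to $x_{k+1}$, keep the vanishing pair of variables at zero. Let $r$ and the sum of the other pair vary linearly, and let $c=0$ determine the difference of that pair. By convexity, $|r|^3$ never exceeds a third of the sum, so the arc is feasible. The change $d$ in $a_1-a_2$ is $0$ or $\frac98e_k$, so $0\le d\le\frac9{32}r_k^2$. Moreover,
$$f(x_{k+1})-f(y_k)=d-\tfrac34r_k^2,\qquad g(y_k)^\top q=d-3r_k^2,\qquad g(x_{k+1})^\top q=d+\tfrac32r_k^2 .$$
These give GA1 and GA2.

All iterates tend to the origin, where
$$g-\lambda\nabla c=(1-\lambda,\ \lambda-1,\ \lambda,\ -\lambda,\ 0).$$
The choices $\lambda=0$ and $\lambda=1$ show that the origin is critical for both active sets that occur. So (M) and (R°) hold. But $f$ decreases linearly along the feasible direction $(0,1,0,1,0)$, and the origin is not optimal.

The last example has a nonlinear constraint and dependent active gradients. Both features are essential.

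**Proposition 4.1 (Affine or independent constraints ⇒ (L) is not needed)**

*Let $f$ and $c$ be continuously differentiable, with $f$ bounded below on the feasible set. Suppose that the framework generates infinitely many major iterates, and that (G°), (R°) and (M) hold. Let $\bar x$ be a limit point of $\{x_k\}$. If $c$ is affine, or the gradients of the constraints in $\mathcal A(\bar x)$ are linearly independent at $\bar x$, then $\bar x$ is optimal.*

**Proof:**

Suppose that $\bar x$ is not optimal. Call a feasible point $z$ **flat** if $\bar x$ is critical for $R(\mathcal A(z))$. By (M), flat points exist.

*An affine function that vanishes at flat points.* We write
$$g(\bar x)=\nu+c'(\bar x)^\top\lambda,\qquad \phi(x)=\nu^\top(x-\bar x),$$
choosing $\nu$ and $\lambda$ as follows.

- If $c$ is affine, take $\lambda=0$. For flat $z$, both $z$ and $\bar x$ lie in the affine set defined by $\mathcal A(z)$, and $\nu=g(\bar x)$ is orthogonal to that set.
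- Otherwise take $\nu$ to be a combination of the gradients of the bounds active at $\bar x$. Such a decomposition exists because flat points do, and it is unique by independence. For flat $z$ we have $\mathcal A(z)\subset\mathcal A(\bar x)$, so by uniqueness $\nu$ involves only bounds in $\mathcal A(z)$. In those coordinates $z$ and $\bar x$ agree.

In both cases $\phi(z)=0$ for every flat $z$.

Put $h(x)=\nu+c'(x)^\top\lambda$, so that $h(\bar x)=g(\bar x)$. If $z$ and $z+p$ are feasible, Rolle's theorem applied to $\lambda^\top c$ gives a point $\xi$ on the segment between them with
$$\phi(z+p)-\phi(z)=h(\xi)^\top p. \tag{5}$$

*Steps near $\bar x$.* There are $\mu,\rho>0$ such that all sufficiently late iterates $z$ in the ball $B$ of radius $2\rho$ about $\bar x$ have these properties:

1. if $z$ is major, then it is flat;
2. if $z$ is major or is not flat, then the step $p$ taken from it is **steep**, meaning that $g(z)^\top p\le-\mu\|p\|$.

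If not, taking $\mu=\rho=1/j$ yields a subsequence of violating iterates that tends to $\bar x$. Thin it so that its members share an active set, are all major or all minor, and violate the same property. This contradicts (M), (G°) or (R°).

Shrink $\rho$ so that $\|h(\xi)-g(z)\|<\mu$ for all $\xi,z\in B$. By (5), a steep step with both ends in $B$ strictly lowers $\phi$.

*Leaving the ball.* Start from a late major iterate $x_k$ within $\rho$ of $\bar x$. Then $\phi(x_k)=0$ and the step from $x_k$ is steep. By induction, until the run leaves $B$, each later iterate has $\phi<0$, hence is not flat, hence is minor and is followed by a steep step.

Since $x_{k+1}$ is major, the run leaves $B$ no later than $x_{k+1}$. It does so by steep steps of total length at least $\rho$. Summing GA1 over these steps gives
$$f(x_k)-f(x_{k+1})\ge\gamma\mu\rho .$$
This holds for infinitely many $k$, contrary to (4).

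**Q.E.D.**

## 5. Relationship to Other Proofs

The closest argument is that of Dembo and Sahi, and we know of no other published proof of their theorem. They combine GA1 with four assertions about a nonoptimal limit point:

1. descent steps exist there;
2. the relaxation test forces a relaxing step nearby;
3. the step lengths are bounded away from zero;
4. the slopes are negative and bounded away from zero.

Part (a) of Theorem 3.1 dispenses with all four, and with (M) and (L). Its brevity reflects the strength of the definition in [4]. Indeed, (G) holds vacuously when all limit points are optimal, so under the standing assumptions of the theorem it is equivalent to the conclusion.

Part (b) is a more modest simplification. It removes the first two assertions and otherwise uses the same ingredients as [4]. Each of (G°), (M) and (L) is invoked exactly once, and Examples 4.1–4.3 show that every proof must use all three.

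Inequality (4) is the classical sufficient-decrease estimate; see Ortega and Rheinboldt [6]. Using it with gradient-related directions to force the stepsizes to zero is the opening move of Bertsekas's analysis of the Armijo rule [1]. The same move appears for an active-set method in Cristofari, De Santis, Lucidi and Rinaldi [3]. We claim no novelty for this device.

The last step of Proposition 4.1, summing GA1 until the iterates leave a ball, comes from Proposition 4.2 of [4]. That result assumes consistent multiplier estimates and a rule for choosing which constraints to drop. Here the sign of $\phi$ replaces both. The linearized objective has related uses in Burke and Moré [2], who study the face exposed by the negative gradient, and in Rinaldi and Zeffiro [7], who freeze the gradient along chains of short steps. We have not seen Proposition 4.1 stated elsewhere.

## 6. Summary and Conclusions

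On either reading of gradient-relatedness, the global convergence theorem of [4] follows from inequality (4) and the definitions. Table 6.1 lists the conditions that suffice in each setting.

**Table 6.1 Conditions ensuring that limit points of major iterates are optimal ($f$ bounded below)**

| Gradient-relatedness | Problem class | Sufficient conditions | Result |
|---|---|---|---|
| As defined in [4] | $f$ differentiable | (G) | Theorem 3.1(a) |
| Normalized | $f$ differentiable | (G°), (M), (L), none removable | Theorem 3.1(b), Examples 4.1–4.3 |
| Normalized | $f,c$ continuously differentiable; $c$ affine, or active gradients independent at the limit | (G°), (R°), (M) | Proposition 4.1 |

## References

1. Bertsekas, D. P., *Nonlinear Programming*, 2nd edition, Athena Scientific, Belmont (1999), Sections 1.2 and 2.2.
2. Burke, J. V., and J. J. Moré, "Exposing Constraints", SIAM Journal on Optimization, *4*, pp. 573–595 (1994).
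3. Cristofari, A., M. De Santis, S. Lucidi and F. Rinaldi, "An Active-Set Algorithmic Framework for Non-Convex Optimization Problems over the Simplex", arXiv:1703.07761 (2017).
4. Dembo, R., and S. Sahi, "A Convergent Framework for Constrained Nonlinear Optimisation", Report YALEU/DCS/TR-303, Yale University (1983, revised 1984).
5. Du, D.-Z., and X.-S. Zhang, "Global Convergence of Rosen's Gradient Projection Method", Mathematical Programming, *44*, pp. 357–366 (1989). (A convergence theorem for one specific active-set method, related in aim to Proposition 4.1.)
6. Ortega, J. M., and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York (1970).
7. Rinaldi, F., and D. Zeffiro, "A Unifying Framework for the Analysis of Projection-Free First-Order Methods under a Sufficient Slope Condition", arXiv:2008.09781 (2020).
8. Wolfe, P., "On the Convergence of Gradient Methods under Constraint", IBM Journal of Research and Development, *16*, pp. 407–411 (1972).
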